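\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Esq}{E_F^{\operatorname{sq}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{A short proof that the geometric squashed entanglement
is faithful}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seshadreesan and Wilde proved that the geometric squashed entanglement of a
finite-dimensional state $\rho_{AB}$ vanishes exactly when the state is
separable, and that it is at least $\Delta^4/(512|A|^4)$, where $\Delta$ is
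the trace-norm distance to the separable states. Their proof, following Li and
Winter, iterates a recovery map, symmetrizes the output, and invokes a quantum
de Finetti theorem. We keep the iteration and replace the rest by one Gaussian
integration by parts. The resulting proof takes about a page, gives the
constant $128$ in place of $512$, and uses no permutation symmetry,
purification, or representation theory. A separate short argument gives the
lower bound $\Delta^3/(192|A|^4)$, and a family of two-qubit states shows that
the exponent three cannot be lowered.
\end{abstract}

\section{Introduction}

An entanglement measure is called faithful if it is positive on every
entangled state and zero on every separable one. For the squashed entanglement
\cite{CW04}, this property is delicate, because the definition involves an
infimum over extension systems of unbounded size. It was established by
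Brand\~ao, Christandl, and Yard \cite{BCY11}.

Seshadreesan and Wilde \cite{SW15} introduced a variant, the geometric
squashed entanglement $\Esq(A;B)_\rho$, which asks how well the holder of an
extension system can replace a lost system $A$. Their central result about it
is the faithfulness theorem: in finite dimensions, $\Esq(A;B)_\rho=0$ if and
only if $\rho_{AB}$ is separable, and
\begin{equation}\label{eq:SW}
\Esq(A;B)_\rho\ \geq\ \frac{1}{512|A|^4}\,
\|\rho_{AB}-\SEP(A:B)\|_1^4 .
\end{equation}
By the Fawzi--Renner inequality \cite{FR15}, the squashed entanglement is at
least $\Esq$. So \eqref{eq:SW} implies the faithfulness of the squashed
entanglement, whereas lower bounds on the latter do not directly give
\eqref{eq:SW}.

The proof of \eqref{eq:SW} is due in substance to Li and Winter, whose
published version \cite{LW18} is the simplest that we know of. It has an easy
part and a hard part. The easy part applies the recovery map repeatedly, to
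produce many approximate copies of $A$. The hard part shows that a state with
many such copies is nearly separable. For this one averages over permutations
of the copies and quotes a finite de Finetti theorem \cite{CKMR07,NOP09}. That
step rests on the construction of a purification in the symmetric subspace, on
the coherent-state measurement provided by Schur's lemma, and on an analysis
of the state which this measurement leaves behind. Recent de Finetti theorems
\cite{JWX26,YBD26} also reach mixed states through symmetric purification.

Here we prove the hard part from scratch in a few lines, for arbitrary states
with no symmetry.

\section{Summary of results}

Let $\rho_{AB}$ be a finite-dimensional state, and write $d\equiv|A|$ and
$\Delta\equiv\|\rho_{AB}-\SEP(A:B)\|_1$.

\begin{enumerate}
\item \textbf{(Faithfulness)} $\Esq(A;B)_\rho$ vanishes exactly on separable
states and is at least $\Delta^4/(128d^4)$. This contains the faithfulness
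theorem of \cite{SW15}. The entire proof is Lemma~\ref{lem:sep} and
Theorem~\ref{thm:main}. It quotes only the contractivity of the trace norm and
the Fuchs--van de Graaf inequality.

\item \textbf{(Optimal exponent)} We also have
$\Esq(A;B)_\rho\geq\Delta^3/(192d^4)$, and no smaller exponent of $\Delta$ is
possible, even for two qubits. These statements appear to be new. They are
proved in Section~\ref{sec:cubic} and are not needed for the first item.
\end{enumerate}

For the first item, our contribution is the proof. Remark~\ref{rem:credit}
records where its ingredients have appeared before.

\section{Preliminaries}

\textbf{States and distances.} All systems are finite-dimensional. Logarithms
are natural; the lower bounds remain true in base two. An operator on $AB$ is
separable if it is a sum of tensor products of positive semidefinite
operators. The separable operators form a closed convex cone. The states in
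this cone form the compact set $\SEP(A:B)$, and
$\Delta=\min_{\sigma\in\SEP(A:B)}\|\rho-\sigma\|_1\leq2$. The fidelity is
$F(\omega,\tau)\equiv\|\sqrt\omega\sqrt\tau\|_1^2$. Applying a channel to two
states cannot increase their trace distance or decrease their fidelity. The
Fuchs--van de Graaf inequality \cite{FG99} states that
\begin{equation}\label{eq:FvdG}
1-F(\omega,\tau)\ \geq\ \tfrac14\|\omega-\tau\|_1^2 .
\end{equation}

\begin{definition}[Geometric squashed entanglement \cite{SW15}]
For a state $\rho_{AB}$,
\begin{equation}
\Esq(A;B)_\rho\equiv\inf_{\omega,\mathcal R}\
-\tfrac12\log F\big(\omega_{ABE},\mathcal R_{E\to AE}(\omega_{BE})\big),
\end{equation}
where $\omega_{ABE}$ ranges over states with $\omega_{AB}=\rho_{AB}$, the
dimension of $E$ is arbitrary, and $\mathcal R_{E\to AE}$ ranges over quantum
channels.
\end{definition}

\noindent\textbf{Gaussian matrices.} Let $G$ be a $d\times d$ matrix of
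independent complex entries, each with density $\pi^{-1}e^{-|z|^2}$. Let
$\partial_{ab}$ denote the derivative with respect to $G_{ab}$, with the
conjugate entries held fixed. Since
$\partial_z e^{-z\bar z}=-\bar z e^{-z\bar z}$, integration by parts gives
\begin{equation}\label{eq:parts}
\Ex\big[\,\overline{G_{ab}}\,f\,\big]=\Ex[\partial_{ab}f]
\end{equation}
for every matrix-valued polynomial $f$ in the entries of $G$ and their
conjugates.

\section{Faithfulness of the geometric squashed entanglement}

The following lemma says that a fixed amount of noise makes a sum of marginals
separable, however many terms the sum has.

\begin{lemma}[Sums of marginals]\label{lem:sep}
Let $\gamma$ be any state on $A_1\cdots A_kB$, where each $A_j$ is a copy of
$A$. Regard each marginal $\gamma_{A_jB}$ as a state on $AB$. Then
$d\,I_A\otimes\gamma_B+\sum_{j=1}^k\gamma_{A_jB}$ is separable.
\end{lemma}

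\begin{proof}
Put $S\equiv GG^\dagger$ and $\Omega\equiv\Ex[S^{\otimes k}]$. Then
$\Omega>0$, because $G$ is almost surely invertible. For a Hermitian operator
$X$ on $A$, we have
\[
\Tr\{XS\}=\sum_{a,b}\overline{G_{ab}}\,(XG)_{ab},\qquad
\sum_{a,b}\partial_{ab}(XG)_{ab}=d\Tr\{X\},\qquad
\sum_{a,b}(XG)_{ab}\,\partial_{ab}S=XS .
\]
So \eqref{eq:parts} with $f=(XG)_{ab}S^{\otimes k}$, together with the product
rule, gives
\begin{equation}\label{eq:key}
\Ex\big[\Tr\{XS\}\,S^{\otimes k}\big]=N_X\,\Omega,
\qquad\text{where}\quad
N_X\equiv d\Tr\{X\}\,I+\sum_{j=1}^kX_{A_j}.
\end{equation}
The left side is Hermitian, as are $N_X$ and $\Omega$, so $N_X$ commutes with
$\Omega$. Hence $M\equiv\Omega^{-1/2}S^{\otimes k}\Omega^{-1/2}$ satisfies
$\Ex[\Tr\{XS\}M]=N_X$. It follows that
\begin{equation}
d\,I_A\otimes\gamma_B+\sum_{j=1}^k\gamma_{A_jB}
=\Ex\big[\,S\otimes\Tr_{A_1\cdots A_k}\{(M\otimes I_B)\gamma\}\,\big],
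\end{equation}
because the trace of either side against a product $X\otimes Y$ of Hermitian
operators is $\Tr\{(N_X\otimes Y)\gamma\}$. Since $S\geq0$ and $M\geq0$, the
right side is an average of tensor products of positive semidefinite
operators.
\end{proof}

\begin{theorem}[Faithfulness]\label{thm:main}
Every finite-dimensional state $\rho_{AB}$ satisfies
\begin{equation}\label{eq:main}
\Esq(A;B)_\rho\ \geq\ \frac{\Delta^4}{128\,d^4},
\end{equation}
and $\Esq(A;B)_\rho=0$ if and only if $\rho_{AB}$ is separable.
\end{theorem}

\begin{proof}
Suppose first that $\rho=\sum_xp_x\,\alpha^x_A\otimes\beta^x_B$ is a mixture
of product states. The extension
$\sum_xp_x\,\alpha^x_A\otimes\beta^x_B\otimes\proj{x}_E$ is recovered exactly
by reading $x$ and preparing $\alpha^x$. So both sides of \eqref{eq:main} are
zero.

Now suppose that $\rho$ is entangled, so that $\Delta>0$. Fix an extension
$\omega$ and a channel $\mathcal R$, and put
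$\tau\equiv\mathcal R(\omega_{BE})$ and $\delta\equiv\|\omega-\tau\|_1$. As in
\cite{LW18}, let $\Gamma_k$ be the channel that renames $A$ as $A_1$, applies
$\mathcal R$ to $E$ a total of $k-1$ times to produce $A_2,\ldots,A_k$, and
discards $E$. The $A_jB$ marginal of $\Gamma_k(\omega)$ is
\begin{equation}\label{eq:rhoj}
\rho_j\equiv\Tr_E\big\{(\mathcal R\circ\Tr_A)^{j-1}(\omega)\big\}.
\end{equation}
Here $\rho_1=\rho$, and replacing $\omega$ by $\tau$ in \eqref{eq:rhoj} turns
$\rho_j$ into $\rho_{j+1}$. Thus $\|\rho_{j+1}-\rho_j\|_1\leq\delta$, and so
$\|\rho_j-\rho\|_1\leq(j-1)\delta$. By Lemma~\ref{lem:sep}, the state
\begin{equation}
\sigma\equiv\frac{d\,I_A\otimes\rho_B+\rho_1+\cdots+\rho_k}{d^2+k}
\end{equation}
is separable. The triangle inequality then gives
\begin{equation}
\Delta\ \leq\ \|\rho-\sigma\|_1\ \leq\
\frac{2d^2+\binom k2\delta}{d^2+k}\ \leq\
\frac{2d^2}{k}+\frac{(k-1)\delta}{2}.
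\end{equation}
With $k=\lceil4d^2/\Delta\rceil$, the right side is at most
$\Delta/2+2d^2\delta/\Delta$, so that $\delta\geq\Delta^2/(4d^2)$. By
\eqref{eq:FvdG},
\begin{equation}
-\tfrac12\log F(\omega,\tau)\ \geq\ \tfrac12\big(1-F(\omega,\tau)\big)
\ \geq\ \frac{\delta^2}{8}\ \geq\ \frac{\Delta^4}{128\,d^4}.
\end{equation}
Taking the infimum over $\omega$ and $\mathcal R$ proves \eqref{eq:main}, and
in particular $\Esq(A;B)_\rho>0$.
\end{proof}

\begin{remark}[Sources]\label{rem:credit}
The iteration and its error estimate are due to Li and Winter \cite{LW18},
whose argument already yields essentially the constant in \eqref{eq:main}.

The closest earlier result to Lemma~\ref{lem:sep} is that of Navascu\'es,
Owari, and Plenio \cite[Theorem~2]{NOP09}: if $\rho_{AB}$ has an extension
supported on $\operatorname{Sym}^k(A)\otimes B$, then
$I_A\otimes\rho_B+k\rho_{AB}$ is separable. The statement of the lemma can be
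deduced from theirs by symmetrizing, purifying with
\cite[Lemma~II.5$'$]{CKMR07}, applying their theorem in dimension $d^2$, and
tracing out the purifying systems. The identity \eqref{eq:key} replaces that
whole chain, including the proofs of both quoted results.

The operators $M$ average to the identity. They are a Gaussian form of the
pretty good measurement for the Hilbert--Schmidt ensemble. Pelecanos,
Spilecki, Tang, and Wright \cite{PSTW25} obtain an unbiased estimator for
tomography from this measurement, by way of random purification and Schur--Weyl
duality; related measurements appear in \cite{HHJWY15}. Integration by parts
for Wishart matrices is classical \cite{Haf79}, and \eqref{eq:key} is a
recursive form of their known moment formula \cite{GLM03}. We have not found
it used before to prove separability in this way.
\end{remark}

\section{The optimal exponent}\label{sec:cubic}

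The proof above converts fidelity into trace distance, which loses one power
of $\Delta$. We can recover this power by turning an entanglement witness for
$\rho$ into an observable that distinguishes $\omega$ from~$\tau$.

We need the following standard estimate. For an operator $K\geq0$ and states
$\xi$ and $\xi'$,
\begin{equation}\label{eq:bures}
\sqrt{\Tr\{K\xi'\}}-\sqrt{\Tr\{K\xi\}}\ \leq\
\sqrt{\|K\|_\infty}\,\sqrt{2-2\sqrt{F(\xi,\xi')}}\,.
\end{equation}
Indeed, by Uhlmann's theorem \cite{Uhl76} the two states have purifying
vectors $\psi$ and $\psi'$ with
$\langle\psi|\psi'\rangle=\sqrt{F(\xi,\xi')}$. The left side of
\eqref{eq:bures} equals $\|\sqrt K\psi'\|-\|\sqrt K\psi\|$, which is at most
$\sqrt{\|K\|_\infty}\,\|\psi'-\psi\|$.

\begin{theorem}[Cubic bound]\label{thm:cubic}
Every finite-dimensional state $\rho_{AB}$ satisfies
\begin{equation}
\Esq(A;B)_\rho\ \geq\ \frac{\Delta^3}{192\,d^4}.
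\end{equation}
\end{theorem}

\begin{proof}
We may assume that $t\equiv\Delta/2\in(0,1]$. By trace-norm duality and the
minimax theorem, there is a Hermitian $Z$ with $\|Z\|_\infty\leq1$ such that
$m\equiv\min_{\sigma\in\SEP(A:B)}\Tr\{Z\sigma\}$ equals
$\Tr\{Z\rho\}+\Delta$. Then $W\equiv(Z-mI)/2$ has non-negative trace against
every separable operator, and it satisfies $W\leq I$ and $\Tr\{W\rho\}=-t$.
Define
\begin{equation}
K_n\equiv d^2I+\sum_{j=1}^nW_{A_jB}.
\end{equation}
For every state $\gamma$ on $A_1\cdots A_nB$, Lemma~\ref{lem:sep} gives
\[
\Tr\{K_n\gamma\}\ \geq\
\Tr\Big\{W\Big(d\,I_A\otimes\gamma_B+\sum_{j=1}^n\gamma_{A_jB}\Big)\Big\}
\ \geq\ 0 .
\]
Hence $0\leq K_n\leq(d^2+n)I$.

Fix $\omega$ and $\mathcal R$, and keep the notation from the proof of
Theorem~\ref{thm:main}. Put $\varepsilon\equiv-\frac12\log F(\omega,\tau)$,
which we may assume to be finite, and $w_j\equiv\Tr\{W\rho_j\}$. The
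expectations of $K_n$ in the states $\Gamma_n(\omega)$ and $\Gamma_n(\tau)$
are, respectively,
\begin{equation}
y_n=d^2+w_1+\cdots+w_n,\qquad y_n'=d^2+w_2+\cdots+w_{n+1}.
\end{equation}
From \eqref{eq:bures}, the monotonicity of fidelity, and
$1-e^{-\varepsilon}\leq\varepsilon$, we get
\begin{equation}\label{eq:gap}
\sqrt{y_n'}-\sqrt{y_n}\ \leq\ \sqrt{2\varepsilon(d^2+n)} .
\end{equation}

Let $n$ be the largest integer such that $w_1,\ldots,w_n\leq-t/3$. It exists
because $w_1=-t$ and every $y_j$ is non-negative. Put $z\equiv y_n+2t/3$. Then
$z\leq y_n'$, because $w_{n+1}-w_1>2t/3$. Also $z\leq d^2-nt/3$, because
$w_1+2t/3=-t/3$. So \eqref{eq:gap} gives
\begin{equation}
\frac{2t}{3}=z-y_n\ \leq\ 2\sqrt z\,\big(\sqrt z-\sqrt{y_n}\big)
\ \leq\ 2\sqrt{2\varepsilon\,(d^2-nt/3)(d^2+n)} .
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}
\Big(d^2-\frac{nt}3\Big)(d^2+n)
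=\frac3t\Big(d^2-\frac{nt}3\Big)\Big(\frac{d^2t}3+\frac{nt}3\Big)
\ \leq\ \frac{3d^4}{4t}\Big(1+\frac t3\Big)^2\ \leq\ \frac{4d^4}{3t}.
\end{equation}
Therefore $t^3\leq24d^4\varepsilon$, that is,
$\Delta^3\leq192d^4\varepsilon$. Now take the infimum over $\omega$ and
$\mathcal R$.
\end{proof}

Since $\Delta\leq2$, Theorem~\ref{thm:cubic} also implies \eqref{eq:SW}.

\begin{proposition}[Optimality]
There are no constants $p<3$ and $C>0$ such that
$\Esq(A;B)_\rho\geq C\Delta^p$ for all two-qubit states.
\end{proposition}

\begin{proof}
Let $0<s\leq1/4$ and $c\equiv\sqrt{1-2s-s^2}$. On three qubits, ordered as
$ABE$, define the state
\begin{equation}
\omega\equiv\proj v+s\proj{010},\qquad
\ket v\equiv c\ket{000}+s\ket{110}+\sqrt s\,\ket{011}.
\end{equation}
Let $\mathcal R$ be given by the isometry $\ket0_E\mapsto\ket{00}_{AE}$,
$\ket1_E\mapsto\sqrt s\,\ket{10}_{AE}+\sqrt{1-s}\,\ket{01}_{AE}$. The
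recovered state is
\begin{equation}
\tau=\proj{v'}+s(1+s)\proj{010},\qquad
\ket{v'}\equiv c\ket{000}+s\ket{110}+\sqrt{s(1-s)}\,\ket{011}.
\end{equation}
Both $\ket v$ and $\ket{v'}$ are orthogonal to $\ket{010}$, so
\begin{equation}
\sqrt{F(\omega,\tau)}=\langle v|v'\rangle+s\sqrt{1+s}
=1-s\big(2-\sqrt{1-s}-\sqrt{1+s}\big).
\end{equation}
Thus $\rho\equiv\omega_{AB}$ has $\Esq(A;B)_\rho\leq s^3/4+O(s^5)$ as $s\to0$.

On the other hand, $\rho=\proj u+2s\proj{01}$ with
$\ket u=c\ket{00}+s\ket{11}$. Its partial transpose has the block
$\left(\begin{smallmatrix}2s&cs\\cs&0\end{smallmatrix}\right)$ on the span of
$\ket{01}$ and $\ket{10}$, and hence a unit eigenvector $\ket\phi$ with
eigenvalue $-s(\sqrt{1+c^2}-1)$. The partial transpose of $\proj\phi$ has
non-negative expectation in every separable state. Its operator norm is at
most its Hilbert--Schmidt norm, which is one. Therefore
$\Delta\geq s(\sqrt{1+c^2}-1)$. Letting $s\to0$ proves the claim.
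\end{proof}

\section{Conclusion}

The faithfulness of the geometric squashed entanglement follows from the
Li--Winter iteration and the Gaussian identity \eqref{eq:key}. The same two
ingredients, combined with a witness and Uhlmann's theorem, give the optimal
exponent of the distance to the separable states. We have not tried to
optimize the numerical constants or to determine the best dependence on $|A|$.
Our argument also leaves open the multipartite question raised in
\cite{SW15,LW18}, where recovery maps for different parties act on the same
extension system and may disturb one another.

\end{document}
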